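# A Fourth-Root Law for Solving Nonlinear Laplacian Systems at One Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walks estimate one coordinate of a well-conditioned linear Laplacian system without reading the rest of the graph. We settle whether this remains efficient when every vertex carries a vector and an arbitrary strongly convex loss. Let $\kappa$ be the ratio of coupling strength to strong convexity. Quadratic losses need polynomially many queries in $\kappa$, whereas nested sampling gives $\exp(\widetilde O(\kappa))$ for general losses. We prove that, at constant accuracy, the optimal number of queries independent of graph size and dimension is $\exp(\widetilde\Theta(\kappa^{1/4}))$. Our algorithm works with random walks: each walk fits its own model, and a Laplacian step reconciles related walks. The lower bound holds for smooth losses on an unweighted tree known in advance. For arbitrary Euclidean contractions in place of convex losses, the exponent becomes $1/2$.

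**Index Terms:** Laplacian regularization, sublinear algorithms, nested simulation, query complexity.

## I. Introduction

In many problems on large networks, only the solution at one vertex is wanted. A user in a federated system, for example, needs its own personalized model. For linear Laplacian and diagonally dominant systems, Andoni, Krauthgamer and Pogrow [2] showed that one coordinate can be estimated at a cost polynomial in the condition number and the inverse accuracy.

Their method depends on linearity, which makes the solution an average over single walks. With nonquadratic losses at the vertices, averages and nonlinear maps alternate. Reading a ball around the target [3] or sampling the recursion [4] then costs exponentially much in the range of influence. This leaves a basic question: *do nonlinear Laplacian systems admit polynomial local solvers, and if not, what is their true cost?* We know of no earlier result that excludes either extreme.

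We study this question for the objective of Dinh et al. [1]. They give each client a separate model, tie related models together by a Laplacian, and alternate local work with a regularization step. They study the training of all models and do not consider local computation. Our algorithm has a similar alternation over a different population, whose members are random walks.

This paper makes three contributions.

- We give a local solver using $\exp(\widetilde O(\kappa^{1/4}))$ queries. It needs no smoothness and works on every weighted graph, in every dimension.
- We prove that every randomized algorithm needs $\varepsilon^{-\Omega(\kappa^{1/4})}$ queries for accuracy $\varepsilon$. Thus no solver is polynomial in $\kappa$ and $1/\varepsilon$ alone, and the exponent $1/4$ is optimal.
- We show that the optimal exponent for general Euclidean contractions is $1/2$.

## II. Related Work

**Local solvers.** Besides the linear theory [2], Rebeschini and Tatikonda [3] prove decay of influence in convex network problems and derive algorithms confined to a ball. Their cost depends on the volume of that ball. Strongly local methods for flow diffusion and regularized PageRank [5], [6] exploit a localized source. Here every vertex may hold data.

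**Nested simulation.** Sparse sampling [4] removes dependence on the number of states, and multilevel Picard methods [7] reduce its cost. For our recursion, both use on the order of $\kappa\log(1/\varepsilon)$ nested levels. The estimators of [8], [9] treat the nesting depth as fixed. For optimal stopping, Chen and Goldberg [10] reduce the depth by alternating pathwise optimization with conditional expectations. Our algorithm has this general shape.

**Multi-task learning and borrowed tools.** The objective comes from [1], which also alternates local and regularization steps. Scenario-wise variables with multipliers go back to progressive hedging [11]. We use the primal-dual update of [12], analyzed as a proximal point method as in [13], with multilevel sample sizes as in [7]. The lower bound uses recursive additive secret sharing [14] and the interpolation of a contraction through orthogonal subspaces [15]. It also uses the Zeno principle that many small projections rotate a vector with little loss of length.

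## III. Nonlinear Laplacian Systems: A Multi-Task View

### A. The Formulation of the Local Problem

Take a graph on $N$ vertices with symmetric weights $a_{k\ell}\ge0$ and Laplacian $L$. Following [1], consider

$$
\min_{w_1,\dots,w_N\in\mathbb R^d}\ \sum_kF_k(w_k)+\frac\eta2\sum_{k<\ell}a_{k\ell}|w_k-w_\ell|^2, \tag{1}
$$

where $|\cdot|$ is the Euclidean norm.

**Assumption 1 (Strong convexity).** Every $F_k$ is proper, closed and $\alpha$-strongly convex.

**Assumption 2 (Scale).** The minimizer satisfies $\max_k|w_k^*|\le1$.

Assumption 2 measures error against the largest coordinate of the solution, as in [2]. Let $\Delta$ bound the weighted degrees, and put

$$
\kappa=\frac{\eta\Delta}{\alpha},\qquad \gamma=\frac{\kappa}{\kappa+1},\qquad P=I-\frac L\Delta,
$$

$$
\Phi_k(x)=\arg\min_w\Big\{F_k(w)+\frac{\eta\Delta}2|w-x|^2\Big\}.
$$

The matrix $P$ is stochastic. The optimality condition of (1) is the nonlinear Laplacian system

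$$
w_k^*=\Phi_k\Big(\sum_\ell P_{k\ell}w_\ell^*\Big). \tag{2}
$$

A *query* to vertex $k$ returns $F_k$ and a fresh sample from row $k$ of $P$. The algorithm knows $\alpha,\eta,\Delta$ and a target vertex $o$. It must output $\widehat w$ with $|\widehat w-w_o^*|\le\varepsilon$ with probability at least $2/3$. Let $Q(\kappa,\varepsilon)$ be the least number of queries that suffices for all $N$, $d$, graphs and losses. Throughout, $\kappa\ge2$ and $0<\varepsilon\le1/4$.

### B. Random Walks as Virtual Clients

Let $\omega=(X_0,\dots,X_T)$ be the $P$-walk from $X_0=o$, where

$$T=\lceil(\kappa+1)\ln(4/\varepsilon)\rceil.$$

Write $E_t$ for conditional expectation given $X_0,\dots,X_t$, and set $E_{T+1}=E_T$. These expectations also integrate out the algorithm's internal randomness.

Each walk is a virtual client with a model $Z=(Z_0,\dots,Z_T)\in(\mathbb R^d)^{T+1}$. The entry $Z_t$ estimates the neighbor average at $X_t$ and may depend on the whole walk. Define

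$$
G_\omega(Z)_t=Z_t-\Phi_{X_{t+1}}(Z_{t+1})\quad(t<T),\qquad G_\omega(Z)_T=Z_T,
$$

$$
(BZ)_t=(E_{t+1}-E_t)Z_t .
$$

The operator $G_\omega$ involves only one walk. To interpret $B$, fix a history through time $t$ and group its continuations by their next vertex. Then $(BZ)_t$ is a group's mean model minus the mean over all groups. This is the normalized Laplacian of a weighted complete graph on the groups. Equivalently, it comes from a star whose hub has zero loss, as in [1].

Write $\|Z\|^2=\mathbb E|Z|^2$. In this norm, $B$ is an orthogonal projection. The model we seek is

$$
Z_T^*=0,\qquad Z_t^*=E_t\Phi_{X_{t+1}}(Z_{t+1}^*).
$$

With $D^*=-G_\omega(Z^*)$, it satisfies

$$
G_\omega(Z^*)+D^*=0,\qquad BZ^*=0,\qquad BD^*=D^*. \tag{3}
$$

**Remark 1.** For quadratic losses, the maps $\Phi_k$ are affine. The solution of $G_\omega(Z)=0$ then satisfies $E_tZ_t=Z_t^*$, so one can simply average independent walks. This is the mechanism of [2]. Interaction between walks is needed only because of nonlinearity.

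## IV. Nonlinear Laplacian Systems: Algorithm

The local step uses a second Laplacian, along the walk. Define a matrix $S$, acting on the time index, by

$$
\langle z,Sz\rangle=\sum_{t=0}^T|z_t-z_{t+1}|^2+\frac1\kappa\sum_{t=0}^T|z_t|^2,\qquad z_{T+1}=0.
$$

Set

$$
\sigma=\kappa^{-1/4},\qquad K=\min\{S/\sigma,\,I\},\qquad \tau=\sigma/8,\qquad M_i=16^i\lceil500\kappa\rceil^2,
$$

where the minimum is applied to eigenvalues. Starting from $Z^0=D^0=0$, the ideal iteration is

$$
\begin{aligned}
\text{local step:}\quad &G_\omega(Z^{r+1})+K(Z^{r+1}-Z^r)+D^r=0,\\
\text{regularization step:}\quad &D^{r+1}=D^r+\tau B(2Z^{r+1}-Z^r).
\end{aligned} \tag{4}
$$

The second line sums to

$$
D^r=\tau B\Big(Z^r+\sum_{j=1}^rZ^j\Big). \tag{5}
$$

Algorithm 1 estimates (5) by sampling virtual clients.

**Algorithm 1: $\mathrm{Walk}(r,\omega)$**

1. If $r=0$, return $0$.
2. Compute $Z=\mathrm{Walk}(r-1,\omega)$.
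3. For $1\le j\le r-1$ and $0\le t<T$, let $\widehat B^j_t$ be the average of $M_{r-1-j}$ independent copies of
$$\mathrm{Walk}(j,\omega')_t-\mathrm{Walk}(j,\omega'')_t.$$
Here $\omega'$ keeps $X_0,\dots,X_{t+1}$, $\omega''$ keeps $X_0,\dots,X_t$, and both are continued afresh. Set $\widehat B_T^j=0$ and $\widehat B^0=0$.
4. Put $\widehat D=\tau\big(\widehat B^{r-1}+\sum_{j=1}^{r-1}\widehat B^j\big)$.
5. Return the solution $Z^+$ of $G_\omega(Z^+)+K(Z^+-Z)+\widehat D=0$.

The solver draws one walk and outputs $\Phi_o(\mathrm{Walk}(R,\omega)_0)$, where

$$
R=\Big\lceil\frac{40}\tau\ln\frac{56\kappa\sqrt{T+1}}{\varepsilon}\Big\rceil .
$$

The map $G_\omega+K$ is Lipschitz, and it is strongly monotone by Lemma 1 below. Step 5 therefore has a unique solution, and finding it needs no further queries.

## V. Nonlinear Laplacian Systems: Query Complexity

The fourth root comes from the following lemma. Write $|z|_K^2=\langle z,Kz\rangle$ and $\|z\|_K^2=\mathbb E|z|_K^2$.

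**Lemma 1.** Under Assumption 1:

(a) $\kappa^{-1}I\preceq K\preceq I$.

(b) On every walk, $z=Z-Z'$ and $g=G_\omega(Z)-G_\omega(Z')$ satisfy
$$2\langle g,z\rangle\ge\tfrac12|g|^2+\tfrac\sigma4|z|_K^2.$$

(c) Every square-integrable $z$ satisfies $\sigma\|Bz\|^2\le2\|z\|_K^2$.

*Proof.* See Appendix B. ∎

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, the solver has root-mean-square error at most $\varepsilon/2$ and makes at most $(T+1)(6TM_0)^R$ queries. Consequently, for an absolute constant $C$,

$$
\ln Q(\kappa,\varepsilon)\le C\,\kappa^{1/4}\,\ln\frac\kappa\varepsilon\ \ln\Big(\kappa\ln\frac1\varepsilon\Big).
$$

*Proof.* See Appendix C. ∎

**Theorem 2 (Lower bound).** For $\kappa\ge2^{20}$,

$$
Q(\kappa,\varepsilon)\ge\tfrac12\,\varepsilon^{-\kappa^{1/4}/100}.
$$

This holds on an unweighted tree of degree $O(\kappa/\varepsilon)$, with losses that are $1$-strongly convex and $O(\kappa^2/\varepsilon)$-smooth. It holds even if the tree and all nonleaf losses are given for free.

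*Proof.* See Appendix D. ∎

**Theorem 3 (General contractions).** In (2), let $P$ be any stochastic matrix and let the $\Phi_k$ be arbitrary $\gamma$-Lipschitz maps of Euclidean space. Keep Assumption 2, and let a query return $\Phi_k$ and a transition sample. Then both displayed bounds on $Q$ hold with $\kappa^{1/2}$ in place of $\kappa^{1/4}$.

*Proof.* See Appendix E. ∎

At fixed accuracy, the results compare as follows.

| Vertex maps | Earlier methods | This paper |
|---|---|---|
| Quadratic losses | $\mathrm{poly}(\kappa)$, as in [2] | not changed |
| Strongly convex losses | $\exp(\widetilde O(\kappa))$, as in [4], [7] | $\exp(\widetilde\Theta(\kappa^{1/4}))$ |
| Euclidean contractions | $\exp(\widetilde O(\kappa))$, as in [4], [7] | $\exp(\widetilde\Theta(\kappa^{1/2}))$ |

## VI. Conclusion

We have determined the dimension-free query complexity of nonlinear Laplacian systems at one vertex, up to logarithmic factors in the exponent. The polynomial guarantee for linear systems does not extend to convex losses. Still, treating walks as related learning tasks reduces the nesting depth from about $\kappa$ to about $\kappa^{1/4}$. Our hard instances have very large dimension, so the complexity in a fixed dimension is not determined here.

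## References

[1] C. T. Dinh, T. T. Vu, N. H. Tran, M. N. Dao and H. Zhang, "A new look and convergence rate of federated multi-task learning with Laplacian regularization," arXiv:2102.07148.

[2] A. Andoni, R. Krauthgamer and Y. Pogrow, "On solving linear systems in sublinear time," arXiv:1809.02995.

[3] P. Rebeschini and S. Tatikonda, "Locality in network optimization," arXiv:1509.06246.

[4] M. Kearns, Y. Mansour and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, 2002.

[5] K. Fountoulakis, D. Wang and S. Yang, "$p$-Norm flow diffusion for local graph clustering," arXiv:2005.09810.

[6] B. Zhou, "Accelerated local algorithms for personalized and regularized PageRank," arXiv:2609.14918.

[7] C. Beck, A. Jentzen, K. Kleinberg and T. Kruse, "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems," preprint, 2023.

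[8] Y. Syed and G. Wang, "Optimal randomized multilevel Monte Carlo for repeatedly nested expectations," *ICML*, 2023.

[9] B. Şen, Y. Hu and D. Kuhn, "Multistage conditional compositional optimization," arXiv:2604.14075.

[10] Y. Chen and D. A. Goldberg, "Polynomial-time algorithm for optimal stopping with fixed accuracy," *Stochastic Systems*, 2026.

[11] R. T. Rockafellar and R. J.-B. Wets, "Scenarios and policy aggregation in optimization under uncertainty," *Math. Oper. Res.*, 1991.

[12] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, 2011.

[13] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective," *SIAM J. Imaging Sci.*, 2012.

[14] J. Benaloh and J. Leichter, "Generalized secret sharing and monotone functions," *CRYPTO*, 1988.

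[15] K. Bezdek and R. Connelly, "Pushing disks apart: The Kneser–Poulsen conjecture in the plane," *J. Reine Angew. Math.*, 2002.

## Appendix

### A. Technicalities

**Lemma 2 (Proximal maps).** If $z=x-x'$ and $p=\Phi_k(x)-\Phi_k(x')$, then

$$
|p|\le\gamma|z|,\qquad |z|^2-|p|^2\ge|z-p|^2,\qquad |z|^2-|p|^2\ge|z|^2/\kappa.
$$

*Proof.* We have $\eta\Delta(x-\Phi_k(x))\in\partial F_k(\Phi_k(x))$. Strong convexity therefore gives $\langle z,p\rangle\ge(1+1/\kappa)|p|^2$, which implies the first two claims. The third follows from the first, since $1-\gamma^2\ge1/\kappa$ for $\kappa\ge2$. ∎

**Lemma 3 (Truncation).** We have $|\Phi_o(Z_0^*)-w_o^*|\le\varepsilon/4$ and $\|Z^*\|^2,\|D^*\|^2\le4(T+1)$.

*Proof.* Put $\bar w_k=\sum_\ell P_{k\ell}w_\ell^*$. Then $|\bar w_k|\le1$ and $\bar w_{X_t}=E_t\Phi_{X_{t+1}}(\bar w_{X_{t+1}})$. Backward induction gives $|Z_t^*-\bar w_{X_t}|\le\gamma^{T-t}$, and $\gamma^T\le\varepsilon/4$ proves the first claim. It also follows that $Z_t^*$ and $\Phi_{X_t}(Z_t^*)$ have norm at most $2$. Finally, $D_T^*=0$, and for $t<T$ the variable $D_t^*$ is $\Phi_{X_{t+1}}(Z_{t+1}^*)$ minus its conditional mean. ∎

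Write $\Pi_C$ for projection onto a closed convex cone $C$. It is positively homogeneous. A point $p\in C$ equals $\Pi_Cx$ exactly when $\langle x-p,p\rangle=0$ and $\langle x-p,c\rangle\le0$ for all $c\in C$.

**Lemma 4 (Relay).** Let $(x_i)$ and $(y_i)$ be finite families of unit vectors lying in two orthogonal subspaces, with $\langle x_i,x_j\rangle\le\langle y_i,y_j\rangle$ for all $i,j$. For every $n\ge1$, there are polyhedral cones $C_1,\dots,C_n$ such that

$$
\Pi_{C_n}\cdots\Pi_{C_1}x_i=\cos^n\Big(\frac\pi{2n}\Big)\,y_i\qquad\text{for all }i.
$$

*Proof.* Put $\theta=\pi/(2n)$ and $z_i^p=\cos(p\theta)x_i+\sin(p\theta)y_i$. Let $C_p$ be the cone generated by the vectors $z_j^p$. Then

$$
z_i^{p-1}-\cos\theta\,z_i^p=\sin\theta\,\big(\sin(p\theta)x_i-\cos(p\theta)y_i\big).
$$

The inner product of this vector with $z_j^p$ is

$$\sin\theta\sin(p\theta)\cos(p\theta)\big(\langle x_i,x_j\rangle-\langle y_i,y_j\rangle\big).$$

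This is nonpositive, and it vanishes for $j=i$. Hence $\Pi_{C_p}z_i^{p-1}=\cos\theta\,z_i^p$. Compose these identities using homogeneity. ∎

### B. Proof of Lemma 1

Part (a) follows from $S\succeq\kappa^{-1}I$ and the definition of $K$.

For (b), let $p_t=\Phi_{X_t}(Z_t)-\Phi_{X_t}(Z_t')$ and $p_{T+1}=z_{T+1}=0$. Then $g_t=z_t-p_{t+1}$, so

$$2\langle g_t,z_t\rangle=|g_t|^2+|z_t|^2-|p_{t+1}|^2.$$

Sum over $t$ and average the last two inequalities of Lemma 2:

$$
2\langle g,z\rangle\ge|g|^2+\sum_{t=0}^T\big(|z_t|^2-|p_t|^2\big)\ge|g|^2+\tfrac12|z-p|^2+\tfrac1{2\kappa}|z|^2.
$$

Since $z_t-z_{t+1}=g_t-(z_{t+1}-p_{t+1})$, we have $\sum_t|z_t-z_{t+1}|^2\le2|g|^2+2|z-p|^2$. Therefore

$$2\langle g,z\rangle\ge\tfrac12|g|^2+\tfrac14\langle z,Sz\rangle.$$

Now use $S\succeq\sigma K$.

For (c), use orthogonality of conditional expectations and shift the index in the subtracted terms:

$$
\begin{aligned}
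\|Bz\|^2&=\sum_{t=0}^T\big(\|E_{t+1}z_t\|^2-\|E_tz_t\|^2\big)\\
&\le\sum_{t=0}^T\big(\|E_{t+1}z_t\|^2-\|E_{t+1}z_{t+1}\|^2\big)\\
&\le2\sum_{t=0}^T\|z_t\|\,\|z_t-z_{t+1}\|\ \le\ \sqrt\kappa\ \mathbb E\langle z,Sz\rangle .
\end{aligned} \tag{6}
$$

Split $z=z'+z''$ along the eigenspaces of $S$ with eigenvalues at most $\sigma$ and greater than $\sigma$, respectively. Apply (6) to $z'$, and use $\|Bz''\|\le\|z''\|$. Since $\sigma\sqrt\kappa=1/\sigma$,

$$
\sigma\|Bz\|^2\le\frac2\sigma\,\mathbb E\langle z',Sz'\rangle+2\sigma\|z''\|^2\le2\|z\|_K^2.\qquad∎
$$

### C. Analysis of the Algorithm (Proof of Theorem 1)

In this subsection, inner products include expectation. For $u=(z,\delta)$ with $B\delta=\delta$, define

$$
V(u)=\|z\|_K^2+\frac{\|\delta\|^2}\tau,\qquad \|u\|_\star^2=V(u)-2\langle z,\delta\rangle.
$$

By Lemma 1(c),

$$2|\langle z,\delta\rangle|=2|\langle Bz,\delta\rangle|\le2\tau\|Bz\|^2+\frac{\|\delta\|^2}{2\tau}\le\tfrac12V(u).$$

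Thus $\|\cdot\|_\star$ is a Hilbert norm, and

$$
\tfrac12V(u)\le\|u\|_\star^2\le\tfrac32V(u). \tag{7}
$$

**Lemma 5 (One exact round).** Suppose $BD=D$ and (4) maps $(Z,D)$ to $(Z^+,D^+)$. Let $u=(z,\delta)$ and $u^+=(z^+,\delta^+)$ be their differences from $(Z^*,D^*)$. Then $\|u^+\|_\star\le(1-\tau/20)\|u\|_\star$.

*Proof.* Put $g=G_\omega(Z^+)-G_\omega(Z^*)$. Equations (3) and (4) give

$$
K(z-z^+)-(\delta-\delta^+)=g+\delta^+,\qquad \frac{\delta-\delta^+}\tau-B(z-z^+)=-Bz^+. \tag{8}
$$

Pair the first identity with $z^+$ and the second with $\delta^+$. Adding gives $\langle u-u^+,u^+\rangle_\star=\langle g,z^+\rangle$. By (7) and Lemma 1(b),

$$
\begin{aligned}
\|u\|_\star^2-\|u^+\|_\star^2&=\|u-u^+\|_\star^2+2\langle g,z^+\rangle\\
&\ge\tfrac12V(u-u^+)+\tfrac12\|g\|^2+2\tau\|z^+\|_K^2.
\end{aligned}
$$

Since $K^2\preceq K$ and $\tau\le1$, the first identity in (8) also gives

$$\|\delta^+\|^2\le3V(u-u^+)+3\|g\|^2.$$

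Consequently,

$$
\|u\|_\star^2-\|u^+\|_\star^2\ge\tfrac16\|\delta^+\|^2+2\tau\|z^+\|_K^2\ge\tfrac\tau6V(u^+)\ge\tfrac\tau9\|u^+\|_\star^2 .
$$

Finally, $(1+\tau/9)^{-1/2}\le1-\tau/20$ for $\tau\le1/8$. ∎

**Effect of sampling.** Let $Z^r$ be the successive outputs of Algorithm 1 along one random walk. Define $D^r$ from them by the exact formula (5), so that $BD^r=D^r$. Put

$$a_r=\|(Z^r-Z^*,D^r-D^*)\|_\star.$$

These variables obey (4), except that the local step uses $D^r+\xi^r$, where $\xi^r$ is the sampling error.

Let $\zeta$ be the change in $Z^{r+1}$ caused by $\xi^r$. Monotonicity of $G_\omega$ gives $\|\zeta\|_K^2\le\|\xi^r\|\|\zeta\|$, hence $\|\zeta\|_K\le\sqrt\kappa\|\xi^r\|$. The change in the pair is $(\zeta,2\tau B\zeta)$, whose $\star$-norm equals $\|\zeta\|_K$. Therefore

$$
a_{r+1}\le(1-\tau/20)a_r+\sqrt\kappa\,\|\xi^r\|. \tag{9}
$$

Given $\omega$, each difference in Step 3 has mean $(BZ^j)_t$. Both $\omega'$ and $\omega''$ have the law of the walk, and $Z_t^*(\omega')=Z_t^*(\omega'')$. The second moment of the difference is thus at most $4\|Z_t^j-Z_t^*\|^2$. Summed over $t$, this is at most $8\kappa a_j^2$, by Lemma 1(a) and (7). Each estimate has coefficient at most $2\tau$ in Step 4, so

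$$
\sqrt\kappa\,\|\xi^r\|\le2\tau\sqrt\kappa\sum_{j=1}^r\sqrt{\frac{8\kappa}{M_{r-j}}}\,a_j\le\frac\tau{80}\sum_{j=1}^r4^{-(r-j)}a_j .
$$

Let $\rho=1-\tau/40$. If $a_j\le\rho^ja_0$ for $j\le r$, the last sum is at most $2\rho^ra_0$. Then (9) gives $a_{r+1}\le\rho^{r+1}a_0$. By induction, $a_r\le\rho^ra_0$ for every $r$.

**Accuracy.** Lemma 3 and (7) give $a_0^2\le12(T+1)/\tau\le96\kappa(T+1)$. Hence

$$
\|Z_0^R-Z_0^*\|\le\sqrt{2\kappa}\,a_R\le14\kappa\sqrt{T+1}\,\rho^R\le\varepsilon/4.
$$

Together with Lemma 3, this bounds the root-mean-square error by $\varepsilon/2$. By Markov's inequality, the failure probability is at most $1/4$.

**Cost.** The number $c_r$ of calls generated by a call at level $r$, including itself, satisfies $c_0=1$ and

$$
c_r\le1+c_{r-1}+2TM_0\sum_{j=1}^{r-1}16^{r-1-j}c_j.
$$

Since $6TM_0\ge32$, induction gives $c_r\le(6TM_0)^r$. Each call needs at most $T+1$ queries for its walk. ∎

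### D. The Hard Instances (Proof of Theorem 2)

We hide one bit in the leaves of a tree. Any small set of leaves will reveal nothing about it, while the solution at the root will determine it. Set

$$
m=\lfloor\kappa^{1/4}\rfloor\ge32,\qquad \phi=\frac\pi{2m},\qquad n=m^2,\qquad H=\Big\lfloor\frac m{60}\ln\frac1\varepsilon\Big\rfloor .
$$

We prove that $2^H$ queries are necessary. This suffices because $2^H\ge\frac12\varepsilon^{-\kappa^{1/4}/100}$. The case $H=0$ is trivial, so assume $H\ge1$.

**Sharing a secret.** Let $\Sigma$ be a finite abelian group. Consider a complete binary tree with stages $1,\dots,m$. A node at stage $t$ has a state $(s,g)\in\Sigma\times\Sigma^{t-1}$. The root holds the secret and the empty list.

A node at stage $t<m$ with state $(s,g)$ draws $s_0$ uniformly and sets $s_1=s-s_0$. Its child $b\in\{0,1\}$ receives $(s_b,(g,s_{1-b}))$. The lists $g$ at stage $m$ are the *shares*. Each appended entry is uniform given everything above it. Thus each single share is uniform on $\Sigma^{m-1}$, whatever the secret.

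Start with a secret in $\mathbb Z_2$. Share it, then independently share each share in its larger group, and continue for $H$ generations.

**Lemma 6 (Secrecy).** The joint law of any fixed set of fewer than $2^H$ final shares does not depend on the secret.

*Proof.* Induct on $H$, for all groups at once. For $H=0$, the set is empty. Otherwise, at most one first-generation share has $2^{H-1}$ or more selected descendants. Given the first-generation shares, their subtrees are independent. By induction, the selected values in every other subtree have a law that does not depend on that subtree's share. The exceptional share, if there is one, is uniform. ∎

**Recovering a secret.** A *cone tree* is a rooted tree in which each internal vertex $v$ has one or two children and a fixed polyhedral cone $C_v$. Given values at the leaves, define

$$
\widehat w_v=\gamma\,\Pi_{C_v}\big(\text{mean of the values of the children of }v\big). \tag{10}
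$$

Below, vectors $e$ with distinct subscripts are orthonormal.

**Lemma 7 (One block).** For every $\Sigma$, there is a cone tree with one leaf per share and the following property. For every $a\ge0$ and every sharing of a secret $s$, if the leaf with share $g$ has value $ae_g$, then the root has value $\lambda ae_s$. Here $\lambda\in[1-15/m,1]$ depends only on $\kappa$.

*Proof.* Add a symbol $*\notin\Sigma$. For any integer $t$, put

$$\psi_t(s)=\cos(t\phi)e_s+\sin(t\phi)e_*.$$

For $s\ne s'$, we have $\langle\psi_t(s),\psi_t(s')\rangle=\sin^2(t\phi)$. Encode a state at stage $t$ by

$$x_t(s,g)=\psi_t(s)\otimes e_g.$$

At stage $m$ this equals $e_*\otimes e_g$, which we identify with the input $e_g$.

We show how to obtain the code of a node at stage $t<m$ from the codes of its children. Index all families by $(s_0,s_1,g)$, and define

$$
v_0=\psi_{t+1}(s_0)\otimes\psi_{t-3}(s_1)\otimes e_g,\qquad
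v_1=\psi_{t-3}(s_0)\otimes\psi_{t+1}(s_1)\otimes e_g .
$$

Use mutually orthogonal subspaces for the different families $x_t$ and the different pairs $(v_0,v_1)$. The two members of a pair share a subspace.

*From children to $v_b$.* Up to reordering factors, the code of child $b$ is $\psi_{t+1}(s_b)\otimes e_{s_{1-b}}\otimes e_g$. Replacing $e_{s_{1-b}}$ by $\psi_{t-3}(s_{1-b})$ can only increase inner products. By Lemma 4, a chain of $n$ vertices converts this code into a multiple of $v_b$, with the same factor for both children.

*Averaging.* Put $q=\sin^2((t-1)\phi)$ and $h=\sin^2(2\phi)\le10/m^2$. The product formulas for sine and cosine give

$$
\begin{aligned}
\bar v:=\frac{v_0+v_1}2=\Big[&(1-q-h)\,e_{s_0}\otimes e_{s_1}+(q-h)\,e_*\otimes e_*\\
&+\sqrt{q(1-q)}\,\big(e_{s_0}\otimes e_*+e_*\otimes e_{s_1}\big)\Big]\otimes e_g .
\end{aligned}
$$

Its norm $c$ satisfies $c^2=1-2h+2h^2$, so $1-h\le c\le1$ and $c^2\ge1/2$.

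*From $\bar v$ to the parent.* Take two distinct indices with the same $g$. Their vectors $\bar v/c$ have inner product at most

$$
\frac{q(1-q)+(q-h)^2}{c^2}\le q+2h^2\le\sin^2(t\phi).
$$

The last inequality holds because

$$\sin^2(t\phi)-q=\sin\phi\,\sin((2t-1)\phi)\ge\sin^2\phi\ge m^{-2}\ge200m^{-4}.$$

The corresponding parent codes $x_t(s_0+s_1,g)$ have inner product at least $\sin^2(t\phi)$. For different $g$, both inner products vanish. Lemma 4 therefore supplies a second chain of $n$ vertices converting $\bar v/c$ into the parent code. The lowest vertex of this chain takes the tops of the two earlier chains as its children, and so performs the averaging.

*Output.* Above stage 1, add one vertex whose cone is generated by $\{e_s:s\in\Sigma\}$. Projection onto it sends $\psi_1(s)$ to $\cos\phi\,e_s$.

No cone depends on the realized states. The total factor is

$$
\lambda=\gamma^{2n(m-1)+1}\,\cos\phi\,\Big(c\,\cos^{2n}\frac\pi{2n}\Big)^{m-1}.
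$$

We have $c\ge1-10/m^2$, $\cos^{2n}(\pi/2n)\ge1-3/m^2$ and $\cos\phi\ge1-2/m^2$. The power of $\gamma$ is at least $1-2m^3/\kappa\ge1-2/m$. Hence $\lambda\ge1-15/m$. ∎

Stack $H$ generations of these blocks, identifying each block's output vectors with the corresponding input vectors of the block above. Give each final leaf the value $e_g$ of its share. All values then lie in the unit ball, and the root has value $\lambda^He_s$, where

$$
\lambda^H\ge e^{-30H/m}\ge\sqrt\varepsilon\ge2\varepsilon. \tag{11}
$$

**Realization as problem (1).** Let $\Delta$ be the least odd integer with $\Delta\ge12(\kappa+1)/\varepsilon$. Working upward, duplicate child subtrees equally often so that every internal vertex has $\Delta-1$ children. Copies carry identical data. This preserves (10), and each leaf still holds one final share.

Give all edges unit weight, and set $\alpha=1$ and $\eta=\kappa/\Delta$. Define

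$$
F_v(w)=\begin{cases}
\frac12|w-e_g|^2,&v\text{ a leaf with share }g,\\[2pt]
\frac12|w|^2+\frac{(\kappa+1)(\Delta-1)}2\operatorname{dist}(w,C_v)^2,&v\text{ internal}.
\end{cases}
$$

These losses have the stated convexity and smoothness. Their proximal maps are, respectively,

$$
\Phi_v(x)=\gamma x+(1-\gamma)e_g,\qquad
\Phi_v(x)=\gamma\Pi_{C_v}x+\frac\gamma\Delta\big(x-\Pi_{C_v}x\big).
$$

Both preserve the unit ball. The right side of (2) is a $\gamma$-contraction in the norm $\max_v|w_v|$, so Assumption 2 holds.

At an internal vertex, $(P\widehat w)_v$ is within $2/\Delta$ of the mean over the children. At a leaf, it is within $2/\Delta$ of $e_g$. Thus $|\widehat w_v-\Phi_v((P\widehat w)_v)|\le3/\Delta$ at every vertex. Contraction yields

$$
\max_v|w_v^*-\widehat w_v|\le\frac{3(\kappa+1)}\Delta\le\frac\varepsilon4. \tag{12}
$$

**Indistinguishability.** Take the root as the target. By (12), an $\varepsilon$-accurate answer is within $5\varepsilon/4$ of $\lambda^He_s$. By (11), the two candidates are at least $2\sqrt2\,\varepsilon>5\varepsilon/2$ apart. Such an answer therefore determines $s$.

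Now consider an algorithm making fewer than $2^H$ queries. Fix its random choices and the randomness of the transition samples, neither of which depends on the data. Any given transcript occurs exactly when a specified set of fewer than $2^H$ shares takes specified values. By Lemma 6, its probability is the same for both secrets. For a uniform secret, the algorithm succeeds with probability at most $1/2$, so it fails the required guarantee on some instance. ∎

### E. General Contractions (Proof of Theorem 3)

For the upper bound, take $\sigma=\kappa^{-1/2}$ and $K=\sigma I$, and keep $\tau=\sigma/8$. Parts (a) and (c) of Lemma 1 are immediate. The calculation in Appendix B, using only $|p_t|\le\gamma|z_t|$, gives

$$2\langle g,z\rangle\ge|g|^2+|z|^2/\kappa=|g|^2+\sigma|z|_K^2,$$

which proves part (b). Lemma 3 uses only contraction, so Appendix C applies unchanged.

For the lower bound, repeat Appendix D with $m=\lfloor\sqrt\kappa\rfloor$. The hypothesis of Lemma 4 says that $ax_i\mapsto ay_i$ is well defined and $1$-Lipschitz for each $a>0$. By Kirszbraun's theorem, a $1$-Lipschitz map from a subset of Euclidean space into Euclidean space extends to the whole space with the same constant.

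Replace each relay chain by one vertex whose map is $\gamma$ times such an extension. Here $a$ is the norm of the mean arriving at that vertex, which does not depend on the data. A block now has depth at most $2m$, and $\gamma^{2m}\ge1-2/m$. Its factor $\lambda$ is therefore still at least $1-15/m$.

Let $P$ move to a uniform child. Give each leaf a self-loop and the constant map $e_g$. The constructed values solve (2) exactly and lie in the unit ball. Inequality (11) and the indistinguishability argument give $Q\ge2^H\ge\frac12\varepsilon^{-\sqrt\kappa/100}$. ∎
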